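# Zero-start Solution Paths of Thresholding-based Iterative Selection Procedures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thresholding-based iterative selection procedure (TISP) of She fits a nonconvex penalized regression by starting afresh from zero at each value of the regularization parameter. We ask whether the resulting solution path has finitely many pieces, as the lasso path does. The answer depends on the slopes of the thresholding rule, and it favors the discontinuous rules. For hard-thresholding, hybrid-thresholding, and every piecewise linear rule with slopes at most one, the path has finitely many linear pieces for almost all data with $n\ge p$. For SCAD, MCP, and similar continuous rules, the selected model changes infinitely often on an open set of data, already with five predictors. In high dimensions this behavior is typical: for a Gaussian design with $p/n\to R\ge16$ and a pure noise response, SCAD-TISP with its default settings exhibits it with probability tending to one. As a consequence, no least norm principle singles out the zero-start estimate for these rules.

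## 1. Introduction

The lasso path is piecewise linear with finitely many knots (Osborne *et al.* [10], Efron *et al.* [4]). This fact underlies path algorithms, and it justifies viewing the tuning of $\lambda$ as a choice from a finite sequence of models.

She [12] proposed TISP to carry nonconvex thresholding rules from orthogonal designs over to general ones. He observed that nonconvex paths are discontinuous, advised against warm starts, and computed each estimate from the initial point zero. He suggested SCAD-thresholding (Fan & Li [5]) as a more stable substitute for hard-thresholding. He also conjectured that the zero start yields an estimate of least norm in some sense.

The zero-start path is defined by an algorithm, so it need not inherit the structure of the objective function. This paper asks whether it changes its model only finitely many times. We show that Hard-TISP almost surely does when $n\ge p$, whereas SCAD-TISP need not, and in high dimensions typically does not.

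Section 2 describes the mechanism informally. Section 3 defines the path, gives the finiteness theorem, and reviews related work. Section 4 contains the oscillation theorems and their consequence for the least norm conjecture. Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

## 2. Motivation – From One Predictor to Correlated Predictors

We write a thresholding rule as $\Theta(u;\lambda)=\lambda\theta(u/\lambda)$ with $\theta$ odd. The following examples are given for $u\ge0$.

**Example 1. Hard- and hybrid-thresholding.** $\theta(u)=u\,1_{u\ge1}/(1+\eta)$. The hard rule has $\eta=0$. The hybrid rule of [12] has a ridge parameter $\eta>0$, which we measure after scaling the design.

**Example 2. SCAD-thresholding.** $\theta(u)=(u-1)_+$ on $[0,2]$, $\theta(u)=1+L(u-2)$ on $[2,a]$, and $\theta(u)=u$ beyond $a$. Here $a>2$ and $L=(a-1)/(a-2)$. The default is $a=3.7$.

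**Example 3. Firm (MCP) thresholding.** $\theta(u)=\min\{L(u-1)_+,u\}$ with $L>1$.

With one predictor, TISP reduces to $u\mapsto w\theta(u)+f$, where $w\in[0,1)$ and $f$ is proportional to $1/\lambda$. Take SCAD and suppose $\rho=wL>1$. For $f=2-w$ the iterates increase to $2$. For slightly larger $f$ they linger near $2$ and then escape through values close to $2+z\rho^k$. As $f\downarrow2-w$, the *phase* $\log_\rho z \bmod 1$ of this escape goes round the circle infinitely often.

One predictor forgets its phase in the limit, but correlated predictors can record it. In our construction the escaping coefficient, the *source*, sets off two *relays*, which escape one step apart. The relays act with opposite signs on a fourth coefficient, the *latch*, which therefore receives a short pulse. Because time is discrete, the strength of the pulse depends on the phase, and the latch escapes for some phases only. A fifth coefficient, the *readout*, ends up in the model exactly when the latch has escaped.

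A jump in $\theta$ is crossed in one step, so it creates no phase. This suggests that slopes larger than one cause the oscillation and that discontinuities do not.

## 3. Solution Paths of TISP

### 3.1. Thresholding Rules and Paths

Throughout, $\theta$ is odd, nondecreasing and unbounded, with $0\le\theta(u)\le u$ for $u\ge0$. It vanishes on $[0,1)$ and is positive on $(1,\infty)$. It is piecewise linear with finitely many knots, and at a jump it equals one of its one-sided limits.

For $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, the scaled TISP of [12, Section 3.2] is
$$
\beta^{(k+1)}=\Theta\Big(W\beta^{(k)}+\frac{X^Ty}{k_0^2};\ \frac{\lambda}{k_0^2}\Big),\qquad W=I-\frac{X^TX}{k_0^2},\qquad \beta^{(0)}=0. \tag{3.1}
$$
We use the default $k_0=\|X\|_2$ unless stated otherwise. The fixed points of this map are the *$\Theta$-estimators*. The *zero-start path* is $\hat\beta(\lambda)=\lim_k\beta^{(k)}$, wherever the limit exists.

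With $x^k=k_0^2\beta^{(k)}/\lambda$, $s=1/\lambda$ and $b=X^Ty$, the iteration becomes
$$
x^{k+1}=\theta(u^k),\qquad u^k=Wx^k+sb,\qquad x^0=0. \tag{3.2}
$$
We call $u^k$ the *input*.

We say $\lambda^*\in(0,\infty)$ is an **oscillation point** if there are an index $j$ and two sequences $\lambda_l\uparrow\lambda^*$, $\lambda_l'\uparrow\lambda^*$, at which (3.1) converges, such that
$$
\hat\beta_j(\lambda_l)=0,\qquad \hat\beta_j(\lambda'_l)\ne0,\qquad \liminf_{l,l'\to\infty}\|\hat\beta(\lambda_l)-\hat\beta(\lambda'_{l'})\|_2>0 .
$$
In every neighborhood of such a point, the model changes infinitely often and the path has infinite total variation.

### 3.2. Paths with Finitely Many Pieces

**Theorem 3.1.** *Suppose every slope of $\theta$ is at most one, with jumps allowed, and let $n\ge p$. For almost every $(X,y)$, the iteration (3.1) converges for all $\lambda>0$, and $(0,\infty)$ splits into finitely many intervals and points on each of which $\hat\beta$ is affine. The same holds for a fixed $k_0$ and almost every $(X,y)$ with $\|X\|_2<k_0$.*

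This covers Hard-TISP and Hybrid-TISP. The exceptional set does not depend on $\lambda$. The proof must therefore handle the values of $\lambda$ at which the limit sits exactly on a threshold, since near them the model can change arbitrarily late.

### 3.3. Related Work

Earlier finiteness results concern paths defined by optimality conditions. Mairal & Yu [9] found the worst-case number $(3^p+1)/2$ of lasso segments. Soussen *et al.* [13] describe the path of global $l_0$-minimizers. Zhang's PLUS algorithm [15] traces a piecewise linear branch of stationary points of the SCAD or MCP objective. These results do not determine which stationary point the zero start reaches.

For one fixed $\lambda$, the support of iterative hard-thresholding settles by a descent argument (Blumensath & Davies [2]). Step 1 of Appendix A.1 is a variant of that argument.

Sensitivity to the phase of a slow escape is familiar in dynamical systems. It underlies the accumulation of basin boundaries at heteroclinic intersections (Palis [11]) and indeterminate saddle-node bifurcations (Breban *et al.* [3]), and we borrow this idea.

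In optimization, the closest work we know is by Liang & Montúfar [8]. They prove chaos, fractal basins and the absence of simple implicit biases for gradient descent in matrix factorization at near-critical step sizes. Here, in contrast, $W\succeq0$, so each step is a majorization step and the objective never increases. Moreover, the initial point is fixed, only $\lambda$ varies, and the conclusion holds for typical random data.

## 4. Oscillation in Selection via TISP

### 4.1. Assumptions on $\theta$

We call $\theta$ **expanding** if it is continuous, is strictly increasing on $[1,\infty)$, and has a slope larger than one. Examples 2 and 3 are expanding for all parameter values. For a continuous rule, having a slope larger than one is equivalent to nonconvexity of the associated penalty.

### 4.2. Fixed Dimension

**Theorem 4.1.** *Let $\theta$ be expanding and $n,p\ge5$. There is a nonempty open set of $(X,y)$ on which the zero-start path has an oscillation point.*

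With Theorem 3.1 this gives a dichotomy for continuous rules that increase strictly on $[1,\infty)$. If $n\ge p\ge5$ and the data have a positive density, oscillation has positive probability exactly when the penalty is nonconvex.

### 4.3. Gaussian Designs

The open set in Theorem 4.1 is small. However, a large design offers many groups of five predictors and many values of $\lambda$.

**Theorem 4.2.** *Let $X$ have independent $N(0,1)$ entries, let $y\sim N(0,\sigma^2I)$ be independent of $X$, and let $p/n\to R\in[16,\infty)$. Put $w=1-(1+\sqrt R)^{-2}$ and suppose*
$$
w^{11}\,\frac{a-1}{a-2}>1. \tag{4.1}
$$
*There is a level $\lambda_n$ of order $\sigma\sqrt{n\log n}$ such that, with probability tending to one:*

*(i) the SCAD-TISP path has at least $n^{0.01}$ oscillation points in $(\lambda_n,\infty)$;*

*(ii) the Hard-TISP path, and the Hybrid-TISP path for any given $\eta$, have finitely many linear pieces on $(\lambda_n,\infty)$.*

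Since $0.96^{11}\cdot27/17>1.01$, condition (4.1) holds for $a=3.7$ and every $R\ge16$. The level $\lambda_n$ has the order of the universal threshold for these unnormalized columns.

### 4.4. The Least Norm Conjecture

Call a criterion $\mathcal C(\beta,\lambda)$ *definable* if it is definable, with real parameters, in the real field with exponentiation. This includes all weighted $l_q$-norms with $0\le q\le\infty$, the penalized objective, AIC, BIC, and their combinations. The criterion may depend on $(X,y)$ arbitrarily.

**Corollary 4.1.** *Suppose the path has an oscillation point. Then there is no definable $\mathcal C$ such that, whenever (3.1) converges, $\hat\beta(\lambda)$ is the unique minimizer of $\mathcal C(\cdot,\lambda)$ over the $\Theta$-estimators. The same holds with the $\Theta$-estimators replaced by the local minimizers of the penalized objective.*

Indeed, consider the set of $\lambda$ at which the minimizer is unique and has $j$th coordinate zero. It is definable, so it is a finite union of intervals and points by Wilkie's theorem [14]. It cannot contain every $\lambda_l$ and omit every $\lambda'_l$.

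Thus the conjecture in [12, Section 7], read as a characterization of the estimate, fails for every expanding rule. The corollary says nothing about the hard rule, which is the one used there to illustrate the conjecture.

## 5. Discussion

Replacing a jump by a steep linear piece makes a thresholding rule continuous. Under iteration, the same change makes the selected model depend on the phase of an escape. In this sense SCAD-TISP is less stable than Hard-TISP.

Three qualifications are in order. First, Theorem 4.2 is asymptotic. Its constants are not optimized, and the proof gives no useful bound at practical sample sizes. Second, the results concern the limit of the iteration. With a cap on the number of steps, the path has finitely many pieces. Third, (3.1) keeps the rule fixed when the design is scaled, as in [12]. The implied penalty then has concavity $k_0^2/(a-1)$, and our constructions use the resulting nonconvexity in each coordinate.

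We have not treated rules with both a jump and a slope above one, or curved rules such as the transformed $l_1$. The full Hard-TISP path for $p>n$ is also left open.

## Appendix A: Proofs

### A.1. Proof of Theorem 3.1

We may assume $X$ has full column rank, so $0\preceq W\prec I$. The case $p=1$ with the default $k_0$ is trivial, since $W=0$.

For fixed $k_0$, let $W$ range over $\{0\prec W\prec I\}$. For the default $k_0$, write $W=O\,\mathrm{diag}(0,\omega)O^T$ with $(O,\omega)\in SO(p)\times(0,1)^{p-1}$, and let "almost every $W$" refer to these coordinates. Both parameter sets are connected analytic manifolds. In both cases every $vv^T$ with $\|v\|_2<1$ is a limit of admissible matrices.

It suffices to treat almost every $(W,b)$. This is because $(X,y)\mapsto(X^TX,X^Ty)$ is a submersion, and $(O,\omega,k_0)\mapsto k_0^2(I-W)$ is a smooth map between manifolds of equal dimension that covers almost all positive definite matrices.

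Write $\theta=\theta_c+J$, where $\theta_c$ is 1-Lipschitz and $J$ is a step function. A *pattern* $\varsigma$ chooses an affine piece of $\theta$ for each coordinate, and $\theta_\varsigma$ denotes the resulting affine map. A step $x\to x^+$ is *relaxed* if each $x_i^+$ is a one-sided limit of $\theta$ at $(Wx+sb)_i$.

**Step 1: convergence.** There is a continuous penalty $P\ge0$ such that $\theta(u)$ minimizes $\frac12(z-u)^2+P(z)$ at each continuity point $u$ of $\theta$ (Antoniadis [1]; see [12, Proposition 3.1]). By continuity, both one-sided limits are minimizers at a jump. Put
$$
\mathcal F(x)=\tfrac12x^T(I-W)x-sb^Tx+\sum_iP(x_i).
$$
A relaxed step minimizes $\mathcal F(z)+\frac12(z-x)^TW(z-x)$ over $z$. Hence
$$
\mathcal F(x^+)\le\mathcal F(x)-\tfrac12(x^+-x)^TW(x^+-x). \tag{A.1}
$$
Since $\mathcal F$ is bounded below, $u^{k+1}-u^k=W(x^{k+1}-x^k)\to0$ along every relaxed orbit. The vectors $J^k=x^{k+1}-\theta_c(u^k)$ therefore satisfy $W(J^{k+1}-J^k)\to0$.

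These vectors take finitely many values, and almost every $W$ annihilates no nonzero difference of two such values. So $J^k$ is eventually a constant $\mathbf j$, which we call the *final jump vector*. The orbit converges to the fixed point of the contraction $x\mapsto\theta_c(Wx+sb)+\mathbf j$.

For each $\mathbf j$, this fixed point is piecewise affine in $s$ with finitely many pieces. It remains to show that the final jump vector $\mathbf j(s)$ of (3.2) changes finitely often.

**Step 2: generic ties.** Call $(x^*,s_0)$ a *tie* if $x^*\to x^*$ is a relaxed step at $s_0$ and some input $u_i^*$ equals a jump point $t$. Let $x'$ be $x^*$ with its $i$th coordinate replaced by the other one-sided limit. We claim that, for almost every $(W,b)$, every tie has two properties:

(a) no other coordinate of $u^*$ is a knot;

(b) along the orbit of $x'$ at $s_0$, no input has a coordinate at a knot, and neither does the limiting input.

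Fix $i$, $t$ and the pattern $\varsigma$ with $x^*=\theta_\varsigma(u^*)$. Then $b=(u^*-W\theta_\varsigma(u^*))/s_0$. The smooth map $(W,u^*_{-i},s_0)\mapsto(W,b)$ takes null sets to null sets. So it suffices to prove (a) and (b) for almost every $(W,u^*_{-i})$. This is clear for (a).

For (b), fix $u^*$. Let $\delta^0=0$, and let $\delta^1,\delta^2,\dots$ be the orbit of $x'$ minus $x^*$. The inputs are $u^*+W\delta^k$. By (A.1) and $W_{ii}>0$, we have $\mathcal F(x')<\mathcal F(x^*)$. Hence $\delta^k\neq0$ for $1\le k\le\infty$.

For a given finite sequence of patterns,
$$
\delta^{k+1}=D_kW\delta^k+q_k,
$$
where $D_k\succeq0$ is diagonal and neither $D_k$ nor $q_k$ depends on $W$. Thus $(W\delta^k)_j$ is a polynomial in $W$. At $W=vv^T$ it equals
$$
v_j\sum_{l<k}\Big(\prod_{l<l'<k}v^TD_{l'}v\Big)v^Tq_l .
$$
The terms have distinct positive degrees in $v$. If the polynomial is constant on the parameter set, every term vanishes identically. Then for each $l$, either $q_l=0$ or $D_{l'}=0$ for some $l<l'<k$. This forces $\delta^k=0$, which was excluded.

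Similarly, the limit satisfies $\delta^\infty=DW\delta^\infty+q$ for some pattern, with $q\ne0$. At $W=vv^T$ the analytic function $(W\delta^\infty)_j$ equals $v_jv^Tq/(1-v^TDv)$, which is not constant.

So (b) can fail only on countably many level sets of nonconstant analytic functions of $W$. These are null, and Fubini's theorem proves the claim.

**Step 3: local finiteness.** Fix $s_0>0$ and consider $s\downarrow s_0$. The other side is identical. Each $x^k(s)$ is piecewise affine with finitely many pieces, so the limits $x^k(s_0+)$ form a relaxed orbit. By Step 1 it converges to some $x^*$.

Suppose no input of $x^*$ is a jump point. For $s$ near $s_0$, a small ball about $x^*$ is invariant, and $J$ is constant on its inputs. The orbit enters this ball, so $\mathbf j(s)$ is constant for $s>s_0$ close to $s_0$.

Otherwise $(x^*,s_0)$ is a tie. By (b), continuity, and the preceding argument, all orbits that start near $x'$ with $s$ near $s_0$ have the same final jump vector. Take a small ball $B$ about $x^*$ and a time $K$ with $x^K(s_0+)$ in its interior. For $s>s_0$ close to $s_0$, the point $x^K(s)$ lies in $B$ and is affine in $s$. Also, the map $x\mapsto\theta_\varsigma(Wx+sb)$ preserves $B$.

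By (a), the orbit follows this affine map until its $i$th input lies on the other side of $t$. The set of $s$ for which this never happens is defined by affine inequalities in $s$, so it is an interval, and $\mathbf j(s)$ is constant on it. For the remaining $s$, the orbit lands near $x'$, and $\mathbf j(s)$ is again constant. Thus $\mathbf j(s)$ changes finitely often near $s_0$, and hence on every compact subinterval of $(0,\infty)$.

**Step 4: the two ends.** For small $s$ all iterates vanish. For large $s$, let $L_\infty$ be the last slope of $\theta$ and put $\bar u^k=\sum_{l\le k}(L_\infty W)^lb$. For almost every $b$, no coordinate of any $\bar u^k$ or of $\bar u^\infty$ vanishes, so $\inf_{i,k}|\bar u_i^k|>0$. Since $\theta(u)-L_\infty u$ is bounded, $u^k-s\bar u^k$ is bounded uniformly in $k$ and $s$. For large $s$, all inputs therefore lie in outer pieces with signs independent of $s$, and $\mathbf j(s)$ is constant. ∎

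### A.2. Two Lemmas for Theorems 4.1 and 4.2

Let $\theta$ be expanding. Let $t\ge1$ be the left end of its first piece on $[0,\infty)$ with slope $L>1$, and let $L_0\le1$ be the slope just before $t$. Put
$$
\varphi(v)=\theta(t+v)-\theta(t).
$$
Choose $v_0\in(0,1)$ such that $\varphi(v)=\max(L_0v,Lv)$ on $[-v_0,v_0]$.

For $w\in(1/L,1)$, put $\alpha=wL_0<1$, $\rho=wL>1$ and $G(\xi)=\max(\alpha\xi,\rho\xi)$. Let $v_+>v_0$ be the least positive fixed point of $w\varphi$, and put $h_+=\varphi(v_+)$. We assume that $v_+$ is not a knot of $\varphi$, which excludes finitely many $w$. Since $w\varphi(v)>v$ on $(0,v_+)$, we then have $w\varphi'(v_+)<1$.

Define $\Psi$ on $(0,\infty)$ by $\Psi(z)=z$ for $z\le v_0$ and $\Psi(\rho z)=w\varphi(\Psi(z))$. The function $h=\varphi\circ\Psi$ increases strictly from $0$ to $h_+$. An isolated escape with phase $z$ has outputs $h(z\rho^k)$, $k\in\mathbb Z$.

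For $z,c>0$ and $\kappa\in(0,1)$, consider the idealized latch
$$
\xi^{k+1}=G(\xi^k)+F_k-c,\qquad F_k=\kappa h(z\rho^k)-h(z\rho^{k-1}),\qquad k\in\mathbb Z. \tag{A.2}
$$
We take the solution that equals $\sum_{l\ge0}\alpha^l(F_{k-1-l}-c)<0$ for all very negative $k$. It *rests* if it is eventually negative, and it *fires* if it tends to $+\infty$.

**Lemma A.1.** *There are $\kappa$, $c$ and two values of $z$ such that (A.2) rests for one and fires for the other.*

*Proof.* We have $F_k<0$ for large $k$, so a solution that does not rest is eventually positive. Such a solution satisfies a linear recursion whose slopes $a_k\in\{\alpha,\rho\}$ equal $\alpha$ for very negative $k$ and $\rho$ for large $k$. Hence
$$
\lim_{N\to\infty}\rho^{-N}\xi^N=\sum_k\pi_k(F_k-c),\qquad \pi_k=\lim_{N\to\infty}\rho^{-N}\prod_{k<l<N}a_l .
$$
If this limit is positive, the solution fires. If it is zero, we call the solution *critical*.

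There are countably many possible weight sequences $\pi$, and each is nonnegative and summable. Normalize them to have sum one, and put $H_\pi(z)=\sum_k\pi_kh(z\rho^k)$. A critical solution satisfies
$$
c=\kappa H_\pi(z)-H_\pi(z/\rho)\quad\text{for some }\pi. \tag{A.3}
$$

Put $z_1=1$. Each $H_\pi$ is strictly increasing, so there is a $z_2$ with $H_\pi(z_1)\ne H_{\pi'}(z_2)$ for all $\pi,\pi'$. By (A.3), for all but countably many $\kappa$, no value of $c$ is critical for both $z_1$ and $z_2$.

Since $G(\xi)\ge\alpha\xi$ and $G(\xi)\ge\rho\xi$, the solution dominates the linear solution with $a_k=\alpha$ for $k<0$ and $a_k=\rho$ for $k\ge0$. At $\kappa=1$ all $F_k$ are positive. So for $\kappa$ near $1$, the solution for $z_1$ fires when $c$ is small. Fix such a $\kappa$ outside the countable exceptional set.

The solution rests when $c>\sup_k F_k$. Resting and firing are open conditions on $c$, because each is decided by a strict inequality at one late time. Hence some $c'$ is critical for $z_1$.

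Lowering $c$ raises every $\xi^k$ strictly, and the gap between two eventually positive solutions grows like $\rho^k$. Thus $z_1$ fires for $c<c'$ and rests for $c>c'$. Since $z_2$ is not critical at $c'$, its outcome is constant near $c'$. Choose $c$ close to $c'$ on the side where the two outcomes differ. ∎

Fix these $\kappa$ and $c$. Dividing $z$ by $\rho$ only shifts time. So we may take the two phases, $\ell_{\rm rest}$ and $\ell_{\rm fire}$, smaller than $\min\{v_0/2,\ c/(2L)\}$.

Fix a closed interval $I_+\subset(v_0,\infty)$ centered at $v_+$. Take it so short that it contains no knot of $\varphi$, that $\varphi\ge\frac34h_+$ on it, and that $\kappa\varphi(v)\le\varphi(v')$ for all $v,v'\in I_+$.

Coordinate 1 will be the source, 2 and 3 the relays, 4 the latch, and 5 the readout. Define symmetric couplings and offsets by
$$
\kappa_{12}=1,\quad\kappa_{13}=\frac1\rho,\quad\kappa_{24}=\kappa,\quad\kappa_{34}=-1,\quad\kappa_{45}=1,
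$$
$$
(c_1,c_2,c_3,c_4)=\Big(0,\ \frac{h_+}2,\ \frac{h_+}{2\rho},\ c\Big).
$$
All other $\kappa_{ij}$ are zero.

**Lemma A.2.** *The following holds for every sufficiently small $\tau>0$ and every $0<\epsilon\le\tau^2$. Let $v_i^k(s)$, for $1\le i\le4$ and $k\ge0$, be continuous in $s\in[s_-,s_+]$ and satisfy*
$$
v_i^{k+1}=w_i\varphi(v_i^k)+\epsilon\Big[\sum_{j\le4}\kappa_{ij}\varphi(v_j^k)-c_i+e_i^k(s)\Big],\qquad -\tau\le v_i^0\le0. \tag{A.4}
$$
*Assume that*
$$
|w_i-w|\le\tau,\qquad |w_2-w_3|\le\frac{\tau}{\log(1/\epsilon)},
$$
$$
|e_i^k|\le\tau,\qquad e_1^k(s_-)\le0,\qquad e_1^k(s_+)\ge\tau/8.
$$
*Then there are sequences $s_l\downarrow s^*$ and $s'_l\downarrow s^*$ in $[s_-,s_+]$ with the following properties. At all these parameters, $v_1^k,v_2^k,v_3^k\in I_+$ for large $k$. At each $s_l$, eventually $v_4^k\in[-v_0,0]$. At each $s'_l$, eventually $v_4^k\in I_+$.*

*Proof.* Constants $C$ do not depend on $\tau$ or $\epsilon$, and $o(1)$ is uniform as $\tau\to0$.

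We have $\varphi(v)\ge\min(v,0)$ for $v\ge-v_0$, and $w\varphi$ maps $I_+$ into its interior. Induction gives $-C\tau\le v_i^k\le\max I_+$. It also gives $v_i^k\ge-C\epsilon$ for $k\ge k_\epsilon$, where $k_\epsilon=O(\log(1/\epsilon))$. We use two scalar facts.

(E) For fixed $\ell>0$, once $v_i^k\ge\ell$, the sequence enters $I_+$ within a bounded number of steps and stays there. This holds because (A.4) is within $O(\tau)$ of $v\mapsto w\varphi(v)$.

(G) Suppose the bracket in (A.4) is at least a constant $c_0>0$ from some time $k\ge k_\epsilon$ on. Then $v_i/\epsilon$ exceeds $1$ within a bounded number of steps, and $v_i$ exceeds $v_0$ within $O(\log(1/\epsilon))$ steps. The bounds depend on $c_0$.

**Step 1: every phase is attained.** Let $\mathcal E$ be the relatively open set of $s$ for which $v_2^k>v_0$ for some $k$. At $s_-$, induction shows that all $v_i^k\le0$, so $s_-\notin\mathcal E$. At $s_+$, the bracket of the source is eventually at least $\tau/8-C\epsilon>0$, so $v_1$ enters $I_+$. The bracket of relay 2 is then at least $h_+/4-C\tau$. Thus $s_+\in\mathcal E$.

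Put $s^*=\inf\mathcal E$, so that $s^*\notin\mathcal E$. Let $\ell\in\{\ell_{\rm rest},\ell_{\rm fire}\}$. By (E), $v_2^k(s^*)<\ell$ for all $k$.

Apply the intermediate value theorem to $\max_{k'\le k}v_2^{k'}(s)$ between $s^*$ and nearby points of $\mathcal E$. We obtain parameters $s\downarrow s^*$ at which the first time $N$ with $v_2^N\ge\ell$ satisfies $v_2^N=\ell$ exactly. By continuity, $N\to\infty$ as $s\downarrow s^*$.

It now suffices to show that, at such a parameter with $N\ge1/\epsilon$, the latch has the outcome of (A.2) with $z=\ell$.

**Step 2: the relays are one step apart.** Up to time $N$, the bracket of the latch is at most $L\ell-c+C\tau<0$. So $-C\tau\le v_4^k\le0$ for $k\le N$.

Put $A^k=v_2^k/\epsilon$ and $B^k=\rho v_3^k/\epsilon$. For $k<N$, as long as $v_3^k\le v_0$,
$$
A^{k+1}=\frac{w_2}{w}G(A^k)+\varphi(v_1^k)-\frac{h_+}2+o(1),
$$
$$
B^{k+1}=\frac{w_3}{w}G(B^k)+\varphi(v_1^k)-\frac{h_+}2+o(1).
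$$
Let $T$ be the first time with $\varphi(v_1^T)\ge h_+/4$. Both $A^k$ and $B^k$ are nonpositive up to time $\min(T,N)$, so $T<N$. By (E) and (G), $N\le\max(T,k_\epsilon)+O(\log(1/\epsilon))$. Hence $T-k_\epsilon\to\infty$.

On $[k_\epsilon,T]$, both sequences lie in $[-C,0]$, where the recursions contract. So $A^T-B^T=o(1)$. By (E) and (G), there is a time $T'\le T+C$ such that $A^{T'},B^{T'}\ge1$ and $v_1^k\in I_+$ for all $k\ge T'$. We still have $A^{T'}-B^{T'}=o(1)$.

With $\rho_i=w_iL$, we have for $T'\le k\le N$
$$
\rho_2^{T'-k}A^k=A^{T'}+\sum_{l=T'}^{k-1}\rho_2^{T'-l-1}\Big(\varphi(v_1^l)-\frac{h_+}2+o(1)\Big).
$$
The same formula holds for $B^k$ with $\rho_3$. The two right sides are at least $1$ and differ by $o(1)$. The assumption on $w_2-w_3$ gives $(\rho_2/\rho_3)^{k-T'}=1+o(1)$. Hence $B^k/A^k=1+o(1)$, which also confirms inductively that $v_3^k\le v_0$.

Since $N-T'\to\infty$ and $v_2^N=\ell$, for each fixed $k\in\mathbb Z$ we get
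$$
v_2^{N+k}=\Psi(\ell\rho^k)+o(1),\qquad v_3^{N+k}=\Psi(\ell\rho^{k-1})+o(1). \tag{A.5}
$$

**Step 3: the latch.** On $[k_\epsilon,N]$, the sequence $v_4^k/\epsilon$ is bounded and obeys a linear recursion with slope $\alpha+o(1)$. By (A.5) and dominated convergence, $v_4^N/\epsilon=\xi^0+o(1)$, where $\xi$ solves (A.2) with $z=\ell$. Therefore $v_4^{N+k}/\epsilon=\xi^k+o(1)$ for every fixed $k\ge0$.

If $\xi$ rests, fix $k$ so large that $\xi^k<0$ and, by (E), both relays stay in $I_+$ from time $N+k$ on. The bracket of the latch is then at most $-c+\tau$ forever, so $v_4$ stays negative.

If $\xi$ fires, fix $k$ with $\xi^k$ so large that the bounded bracket cannot stop its geometric growth. Then $v_4$ passes $v_0$ and enters $I_+$. ∎

### A.3. Proof of Theorem 4.1

First let $p=5$. Fix $w$ as in Appendix A.2, then a small $\tau$, and then a small $\epsilon$. Put $W_{ii}=w$ for $i\le4$ and $W_{ij}=\epsilon\kappa_{ij}$ for $i\ne j$. Choose $W_{55}=O(\epsilon^2)$ so that $W$ is positive semidefinite and singular. Any $X$ with $X^TX=I-W$ then has full column rank and $\|X\|_2=1$.

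Let $b_0=t-w\theta(t)$. We have $b_0\ge1$, because $\theta(t)\le t-1$. Choose $y$ so that $b=X^Ty$ satisfies
$$
b_i=b_0-\epsilon\Big(c_i+\theta(t)\sum_{j\le4}\kappa_{ij}\Big)\quad(i\le4),\qquad
b_5=\begin{cases}1-\epsilon\big(\theta(t)+h_+/2\big),&t>1,\\ 0,&t=1.\end{cases}
$$
Let $s$ range between $s_\pm=1\pm\tau\epsilon/(4b_0)$.

The absolute row sums of $W$ are bounded away from one, so the iterates are uniformly bounded. Hence $|u_5^k|\le1+O(\epsilon)$ and $x_5^k=O(\epsilon)$. The deviations $v_i=u_i-t$ therefore obey the recursion (A.4) with $e_i^k=(s-1)b_0/\epsilon+O(\epsilon)$. These errors meet the requirements of Lemma A.2.

We next check the initial condition. If $t=1$, then $x^0=0=\theta(t)$, so we may start one step earlier with $v_i=0$. If $t>1$, the orbit of $u\mapsto w\theta(u)+b_0$ from $b_0$ increases strictly to $t$. At some fixed time it lies in $(t-\tau,t)$. For small $\epsilon$, so do $u_1,\dots,u_4$, and we start the clock there.

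Lemma A.2 now supplies $s_l$ and $s'_l$. At these parameters, each of the first four inputs eventually stays in an interval where $w\theta$ is a contraction. All other entries of $W$ are $O(\epsilon)$. So the increments contract in the maximum norm, and the iteration converges. The limits of $x_4$ along the two sequences differ by at least $\frac34h_+$.

If $t=1$, the limit of $x_4$ is itself zero at $s_l$ and positive at $s'_l$. If $t>1$, the limiting input of the readout is
$$
u_5=1+\epsilon\big(\varphi(v_4)-h_+/2+O(\tau)\big).
$$
So the limit of $x_5$ is zero at $s_l$ and positive at $s'_l$. In both cases $1/s^*$ is an oscillation point.

The argument tolerates perturbations of size $\epsilon^2$ in $(W,b)$, so it applies in a neighborhood of $(X,y)$. For $p>5$, append zero columns. After a small perturbation their inputs remain small, and they never enter the model. ∎

### A.4. Proof of Theorem 4.2

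For SCAD, $t=2$, $\theta(t)=1$, and $\varphi(v)=\min(Lv,v+1)$ for $v\ge0$. By (4.1), $wL>1$, so $v_+=w/(1-w)>a-2$ is not a knot. Appendix A.2 therefore applies. Fix a small $\tau$ from Lemma A.2, and let $\tau'$ be a sufficiently small multiple of $\tau$. Constants $C$ do not depend on $n$.

We first build a static approximation for the predictors outside a given group. Next we find many groups of five that match Lemma A.2. Finally we show that the iteration follows the approximation.

**Step 1: notation.** By rotation invariance, take $y$ along the first axis. Change the signs of the columns so that the first row $g$ of $X$ is nonnegative. Its entries are independent with half-normal density $\chi$, and the remaining rows form an independent Gaussian matrix $Z$. In (3.2) we now use $b=g$ and $s=\|y\|_2/\lambda$. Put
$$
\Lambda=(\sqrt n+\sqrt p)^2,\quad \Gamma=Z^TZ/\Lambda,\quad \gamma_j=\Gamma_{jj},\quad w_j=1-\gamma_j,\quad E=\mathrm{diag}(\Gamma)-\Gamma .
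$$
Let $\bar\gamma=n/\Lambda$ and $\bar w=1-\bar\gamma$, so that $\bar w\to w\ge0.96$. Put
$$
\epsilon=n^{-1/2},\quad \bar\epsilon=\epsilon\log n,\quad \Delta=n^{-1/4},\quad m=n^{0.495},\quad M=n^{0.499}.
$$
Let $s_0=(1+\bar\gamma)/\sqrt{1.094\log n}$ and $\lambda_n=(1-5/\log n)\|y\|_2/s_0$. Define a grid and a set of candidate predictors by
$$
\mathcal S=\Big\{s_0(1+4i\Delta):\ i\in\mathbb Z,\ 0\le i\le\frac1{\Delta\log n}\Big\},\qquad \mathcal A=\Big\{j:\ s_0g_j\ge1-\frac6{\log n}\Big\}.
$$

For $s\in\mathcal S$,
$$
\chi\Big(\frac{1+\bar\gamma+O(1/\log n)}s\Big)\asymp n^{-0.547},\qquad \chi\Big(\frac{1+O(1/\log n)}s\Big)\asymp n^{-\zeta}. \tag{A.6}
$$
Here $\zeta=0.547/(1+\bar\gamma)^2$, which lies in $[0.5057,0.547]$ for large $n$. Gaussian and Chernoff bounds show that, with probability $1-O(n^{-10})$,
$$
|\mathcal A|\le m,\qquad \max_jg_j\le5\sqrt{\log n},\qquad \max_{j,l}|E_{jl}|\le\bar\epsilon,\qquad\max_j|\gamma_j-\bar\gamma|\le\bar\epsilon. \tag{A.7}
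$$

**Step 2: a static approximation.** For a set $Q$ of at most ten indices, let $x^Q(s)$ be the lexicographically first minimizer of the capped-$l_1$ criterion
$$
\tfrac12x^T\Gamma x-sg^Tx+\sum_j\min\Big(x_j,\ 1+\frac1{2\gamma_j}\Big) \tag{A.8}
$$
over $x\ge0$ supported on $\mathcal A\setminus Q$. Set $x^Q=0$ if $|\mathcal A\setminus Q|>m$. This vector does not depend on the columns in $Q$.

Define the *fields* $f^Q(s)=sg+Ex^Q(s)$. For $j\in\mathcal A\setminus Q$, minimization in the $j$th coordinate gives
$$
x_j^Q=\frac{(f_j^Q-1)_+}{\gamma_j}\ \text{ if } f_j^Q<1+\gamma_j,\qquad x_j^Q=\frac{f_j^Q}{\gamma_j}\ \text{ if } f_j^Q>1+\gamma_j. \tag{A.9}
$$
At equality, one of the two formulas holds. The cap in (A.8) was chosen so that (A.9) is the zero-start limit of the scalar recursion in Section 2. Under (A.7), it gives $\|x^Q\|_\infty\le C$ and $\|f^Q-sg\|_\infty\le Cm\bar\epsilon$.

For $i\in Q$, condition on the columns outside $Q$. Then $f_i^Q-sg_i$ is centered Gaussian with variance $(x^Q)^T\Gamma x^Q/\Lambda$. This is at most $Cm/n$ when those columns satisfy (A.7). Let $\mathcal R$ be the event that (A.7) holds and
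$$
|f_i^Q(s)-sg_i|\le\Delta/2\qquad\text{for all } s\in\mathcal S,\ |Q|\le10,\ i\in Q. \tag{A.10}
$$
A union bound gives $P(\mathcal R^c)=O(n^{-10})$.

Put $d_j=|f_j^Q-1-\gamma_j|$ and $d_j'=|f_j^Q-1|$. Call $(s,Q)$ *separated* if
$$
\sum_{j\in\mathcal A\setminus Q}\big(d_j^{-1.1}+1/d_j'\big)\le M.
$$
In that case $d_j\ge n^{-0.454}$ for all $j\in\mathcal A\setminus Q$.

**Lemma A.3.** *(a) Each $(s,Q)$ is separated with probability $1-o(1)$, uniformly in $s\in\mathcal S$ and $Q$.*

*(b) On $\mathcal R$, if $(s,Q)$ is separated and $|Q'|\le10$, then*
$$
\|f^Q(s)-f^{Q'}(s)\|_\infty\le C\bar\epsilon,\qquad\sum_{j\notin Q\cup Q'}|x_j^Q(s)-x_j^{Q'}(s)|\le Cm\bar\epsilon .
$$

*Proof.* (a) Increase one $g_j$, with $j\in\mathcal A\setminus Q$, and keep everything else fixed. Let $x$ and $x'$ be the old and new minimizers. Adding their optimality inequalities gives $x_j'\ge x_j$. Comparing each with the vector obtained by exchanging all other coordinates gives
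$$
(x_j'-x_j)\big((Ex')_j-(Ex)_j\big)\ge0 .
$$
If $x_j'=x_j$, both vectors minimize both criteria, so $x'=x$ by the tie rule. In all cases $(Ex')_j\ge(Ex)_j$. Thus $f_j^Q$ increases with $g_j$ at rate at least $s$.

Each of the conditions $d_j\le r$ and $d_j'\le r$ therefore confines $g_j$ to an interval of length $2r/s$. By (A.6), for $r\le1/\log n$ the expected numbers of such $j$ on $\mathcal R$ are at most $rn^{0.453+o(1)}$ and $rn^{0.4943+o(1)}$, respectively.

So, with probability $1-o(1)$, all $d_j\ge n^{-0.454}$ and all $d_j'\ge1/n$. Above these cutoffs, the distances at most $1/\log n$ contribute at most $n^{0.4984+o(1)}$ to the sum in expectation. Larger distances contribute at most $m\log^2n$. Markov's inequality gives (a).

(b) Let $D=\|f^Q-f^{Q'}\|_\infty$. For $j\in\mathcal A\setminus(Q\cup Q')$ with $d_j>D$, both vectors use the same branch of (A.9), so they differ by at most $CD$ in coordinate $j$. At most $D\sum_j1/d_j\le2MD$ indices have $d_j\le D$. Hence $D\le C\bar\epsilon(1+MD)$.

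Since $\bar\epsilon M\to0$, we get $D\le C\bar\epsilon$. Then no index has $d_j\le D$, and (b) follows. ∎

**Step 3: finding the groups.** Let $Q$ have five elements, relabeled $1,\dots,5$ in increasing order. Call $(s,Q)$ a *success* if it is separated and
$$
|E_{ij}-\epsilon\kappa_{ij}|\le\tau'\epsilon\qquad(1\le i<j\le5), \tag{A.11}
$$
$$
\begin{aligned}
\Big|f_i^Q-1-\gamma_i+\epsilon\Big(c_i+\sum_{j\le4}\kappa_{ij}\Big)\Big|&\le\tau'\epsilon\qquad(i\le4),\\
\big|f_5^Q-1+\epsilon(1+h_+/2)\big|&\le\tau'\epsilon .
\end{aligned} \tag{A.12}
$$
On $\mathcal R$, a success satisfies
$$
|sg_i-1-\bar\gamma|\le\Delta\quad(i\le4),\qquad|sg_5-1|\le\Delta, \tag{A.13}
$$
and in particular $Q\subset\mathcal A$. Let $\mathcal N$ be the number of successes with $s\in\mathcal S$, multiplied by $1_{\mathcal R}$.

*First moment.* The ten variables $E_{ij}/\epsilon$ converge jointly to independent nondegenerate Gaussians. So (A.11) has a probability $\pi_n$ with a positive limit.

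Given $Z$ and the $g_j$ outside $Q$, condition (A.12) places each $g_i$ in an interval of length $2\tau'\epsilon/s$. With probability $1-o(1)$ these intervals lie in the ranges (A.13). On those ranges $\chi$ is constant up to a factor $1+o(1)$. Put
$$
q(s)=\pi_n\Big(\frac{2\tau'\epsilon}s\Big)^5\chi\Big(\frac{1+\bar\gamma}s\Big)^4\chi\Big(\frac1s\Big)\ge n^{-5.235-o(1)}.
$$
Separation depends only on the columns outside $Q$. By Lemma A.3(a) and $P(\mathcal R^c)=o(q(s))$,
$$
\mathbb E\mathcal N\ge(1-o(1))\mu_n,\qquad\mu_n=\binom p5\sum_{s\in\mathcal S}q(s)\ge n^{0.015-o(1)} .
$$

*Second moment.* Let $(s,Q)$ and $(s',Q')$ be distinct successes on $\mathcal R$. Suppose $s=s'$, and take $l\in Q'\setminus Q$. By Lemma A.3(b), $f_l^Q$ is within $C\bar\epsilon$ of $1+\gamma_l$ or of $1$. This contradicts separation. So $s\ne s'$, and then (A.13) and the grid spacing force $Q\cap Q'=\emptyset$.

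Let $l\in Q'$. By (A.10) for $Q\cup Q'$ and Lemma A.3(b),
$$
|f_l^Q(s)-sg_l|\le\Delta/2+C\bar\epsilon .
$$
Moreover, $s'g_l$ obeys (A.13), and $|s-s'|g_l\ge3.6\Delta$. So the branch of (A.9) used by $x_l^Q(s)$ is determined by $s$, $s'$ and the position of $l$ in $Q'$. Hence $x_l^Q(s)=r_l+O(\Delta)$ for a deterministic $r_l$.

For $i\in Q$, Lemma A.3(b) now yields
$$
f_i^Q(s)=sg_i+\big(Ex^{Q\cup Q'}(s)\big)_i+\sum_{l\in Q'}E_{il}r_l+O(\bar\epsilon\Delta+m\bar\epsilon^2).
$$
The error is $o(\epsilon)$. The same formula holds with the two successes exchanged.

Given $Z$ and the $g_j$ outside $Q\cup Q'$, the two successes therefore confine each of the ten remaining $g_i$ to a fixed interval. It lies in the corresponding range (A.13) and has $1+o(1)$ times its previous length. The events (A.11) for $Q$ and $Q'$ are independent. So the pair occurs together with $\mathcal R$ with probability at most $(1+o(1))q(s)q(s')$.

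It follows that $\mathbb E\mathcal N^2\le\mathbb E\mathcal N+(1+o(1))\mu_n^2$. By Chebyshev's inequality, with probability tending to one, successes occur at $n^{0.01}$ or more distinct grid points.

**Step 4: the iteration stays in $\mathcal A$.** When $p/n$ has a finite positive limit, Johnstone's theorem [7] gives $\|X\|_2^2=\Lambda+O_P(n^{1/3})$. From now on we work on $\mathcal R$ and assume $\|X\|_2^2/\Lambda=1+O(n^{-0.6})$. Then
$$
W_{jj}=w_j+O(n^{-0.6}),\qquad W_{jl}=E_{jl}+O(n^{-1}\log n)\quad(j\ne l).
$$
For any rule and any $\lambda>\lambda_n$, the iterates are bounded by $C$ and supported on $\mathcal A$. Indeed, by induction, $\|x^{k+1}\|_\infty\le(1-\bar\gamma/2)\|x^k\|_\infty+C$, and every input outside $\mathcal A$ has size at most $1-1/\log n+Cm\bar\epsilon<1$.

This proves (ii). For each fixed set $A$ of at most $n$ columns, consider the map
$$
(X,y)\mapsto\big(I-X_A^TX_A/\|X\|_2^2,\ X_A^Ty\big).
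$$
Almost everywhere it is a submersion into $\{0\prec W\prec I\}\times\mathbb R^{|A|}$, since $\|X\|_2$ can be varied through the other columns. So it almost surely avoids the null set of Appendix A.1. Apply this with $A=\mathcal A$.

For (i), fix a success $(s,Q)$, and write $x^\circ=x^Q(s)$ and $f=f^Q(s)$. Run SCAD-TISP at the parameters $\tilde s=s(1+r\tau\epsilon/4)$, $-1\le r\le1$. For $j\in\mathcal A$,
$$
u_j^k=w_jx_j^k+f_j+\nu_j^k,\qquad \nu_j^k=\big(E(x^k-x^\circ)\big)_j+(\tilde s-s)g_j+o(\epsilon). \tag{A.14}
$$
With $D_k=\sum_{j\notin Q}|x_j^k-x_j^\circ|$, we have
$$
|\nu_j^k|\le\bar\epsilon(D_k+C). \tag{A.15}
$$

**Step 5: the other predictors settle first.** Let $K=O(\log n)$ be the last time with $\bar w^K\ge n^{-0.4995}$. For $k\le K$, we have $w_j^k=(1+o(1))\bar w^k$. We prove by induction on $k\le K$ that
$$
D_k\le CM\bar w^k,\qquad|\nu_j^k|\le\bar w^k/\log^2n. \tag{A.16}
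$$
The first bound implies the second by (A.15). We derive the first from the second at earlier times, distinguishing three cases for $j\in\mathcal A\setminus Q$.

*Case $f_j<1+\bar\gamma/2$.* Induction gives $|x_j^k|\le0.6$ and $|u_j^k|\le1.6$. In this range $\theta$ is 1-Lipschitz, and $x_j^\circ=\theta(w_jx_j^\circ+f_j)$. Hence $|x_j^k-x_j^\circ|\le C\bar w^k$.

For the other two cases, replace $\theta(u)$ by $u-1$ in coordinate $j$, keeping the same $\nu_j^k$. The resulting inputs exceed $1$ and equal
$$
\tilde u_j^k=2+\frac{f_j-1-\gamma_j}{\gamma_j}-\frac{f_j-1}{\gamma_j}\,w_j^{k+1}+o(\bar w^k). \tag{A.17}
$$

*Case $1+\bar\gamma/2\le f_j<1+\gamma_j$.* Here $\tilde u_j^k<2$. So $u_j^k=\tilde u_j^k$, and $|x_j^k-x_j^\circ|\le C\bar w^k$.

*Case $f_j>1+\gamma_j$.* We have $u_j^k\ge\tilde u_j^k$, because $\theta(u)\ge u-1$. Once $\bar w^k$ is below a small constant multiple of $d_j$, the deviation $v^k=u_j^k-2$ is at least $d_j$ and satisfies
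$$
v^{k+1}=w_j\varphi(v^k)+d_j+\nu_j^{k+1}\ge w_j\varphi(v^k). \tag{A.18}
$$
It grows by a factor of at least $w_jL$ per step until it exceeds $a-2$, and then stays above $a-2$.

Condition (4.1) says that $\log(1/w)/\log(wL)<0.1$. So $u_j^k\ge a$ from a time $k_j$ on, where $\bar w^{-k_j}\le Cd_j^{-1.1}\le CM$. In particular, $k_j<K$. After time $k_j$ the recursion is linear with slope $w_j$. Hence $|x_j^k-x_j^\circ|\le Cd_j^{-1.1}\bar w^k$ for all $k\le K$.

Summing the three cases and using separation proves (A.16).

Formula (A.17) also applies to the first four members of $Q$. For them, $f_i-1-\gamma_i=O(\epsilon)=o(\bar w^K)$. So they remain below the knot $2$ up to time $K$, and
$$
-\tau\le u_i^K-2<0\qquad(i\le4). \tag{A.19}
$$

**Step 6: conclusion.** We claim that, for all $k\ge K$,
$$
|\nu_j^k|\le C\bar\epsilon,\qquad D_k\le D_K+Cm\bar\epsilon=o(1).
$$
To see this by induction, note that $C\bar\epsilon<d_j$ for $j\in\mathcal A\setminus Q$. If $f_j<1+\gamma_j$, the input stays in $[-2,2]$, since $w_j+f_j=2-d_j$ and $f_j>0$. If $f_j>1+\gamma_j$, it stays above $a$ by (A.18). In both cases
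$$
|x_j^{k+1}-x_j^\circ|\le w_j|x_j^k-x_j^\circ|+C\bar\epsilon .
$$
This bounds $D_{k+1}$, and (A.15) closes the induction.

From time $K$ on, the predictors outside $Q$ therefore contribute only $o(\epsilon)$ to $\nu_j^k$. Also $x_5^k=o(1)$ at all times, since $f_5=1+O(\epsilon)$ and $\nu_5^k=o(1)$. By (A.11), (A.12) and (A.14), the deviations $v_i=u_i-2$ satisfy (A.4) from time $K$ on, with
$$
e_i^k=\frac{r\tau(1+\bar\gamma)}4+O(\tau')+o(1).
$$
Together with (A.7) and (A.19), this verifies every assumption of Lemma A.2 for large $n$.

At the parameters supplied by that lemma, every input eventually stays in an interval where $\theta$ is 1-Lipschitz. The absolute row sums of $W$ restricted to $\mathcal A$ are below one, so the iteration converges. The limit satisfies
$$
x_5=\Big(w_5x_5+\epsilon\big[\varphi(v_4)-h_+/2+O(\tau)\big]\Big)_+ .
$$
So $x_5=0$ along one sequence and $x_5>0$ along the other, while $x_4$ differs by at least $\frac34h_+$.

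Each success thus yields an oscillation point in $(\lambda_n,\infty)$. Different grid points yield different oscillation points, because $\epsilon=o(\Delta)$. Step 3 now gives (i). ∎
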